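\documentclass[10pt]{article}
\usepackage{mathtools}
\usepackage{amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}


\begin{document}
\title{How small may the regularization parameter be in simultaneous space-time
finite element methods for parabolic optimal control?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the stabilized space-time finite element method of Langer and
Schafelner for $L_2$-regularized tracking with the heat equation depends on the
regularization parameter $\varrho\le1$. For elements of degree $k$ on arbitrary
shape-regular simplicial meshes of size $h$, the stability constant in the norm
of the cost functional is at most a multiple of
$\max\{1,(h^{4k}/\varrho^{2k+1})^{1/(4k+6)},h/\sqrt{\varrho}\}$.
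Examples on the unit cube attain this bound for
$h^3\le\varrho\le h^{4k/(2k+1)}$ and, if $k=1$, down to $\varrho=h^4$.
Thus the method is robust for $\varrho\ge h^{4k/(2k+1)}$, and this exponent cannot
be raised. For linear elements on uniform Kuhn meshes of the cube and
$\varrho=h^4$, the cost of the computed control tends to infinity for every
continuous target that does not vanish identically at the initial time.\\[1em]
Keywords: Parabolic optimal control; Space-time finite elements; Parameter
robustness; Lower bounds.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Let $\Omega\subset\mathbb{R}^d$ be a bounded polytopal Lipschitz domain, and put
$Q=\Omega\times(0,T)$, $\Sigma=\partial\Omega\times(0,T)$ and
$\Sigma_t=\Omega\times\{t\}$. Given a target $y_d\in L_2(Q)$ and a parameter
$0<\varrho\le1$, we look for the state $y$ and the control $u$ that minimize
\begin{equation}
\label{eq:J}
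J(y,u)=\tfrac12\|y-y_d\|^2+\tfrac{\varrho}{2}\|u\|^2
\end{equation}
under the constraint
\begin{equation}
\label{eq:heat}
\partial_ty-\Delta_xy=u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma\cup\Sigma_0 .
\end{equation}
Here $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L_2(Q)$; other domains are
indicated by a subscript. Since $J(y,u)\le J(0,0)$, the minimizer satisfies
\begin{equation}
\label{eq:trivial}
\|y-y_d\|^2+\varrho\|u\|^2\le\|y_d\|^2
\end{equation}
for every $\varrho$. A discretization that is robust in $\varrho$ should at least
retain this bound up to a constant.

Langer, Steinbach, Tr\"oltzsch and Yang \cite{LSTY} discretized the optimality
system of \eqref{eq:J}--\eqref{eq:heat} by continuous linear elements on
unstructured simplicial meshes of $Q$. Langer and Schafelner \cite{LS} added a
time-upwind stabilization and proved coercivity and a C\'ea-like estimate for
every degree $k$; a locally stabilized variant followed in \cite{LS2}. The
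analysis in \cite{LS} keeps $\varrho$ fixed. The constant in its error estimate
grows like $\varrho^{-1/2}$, and so does the constant in the discrete stability
bound that one obtains from coercivity.

For related problems, such growth can be avoided. With elliptic constraints, a
$\varrho$-weighted norm gives constants independent of $\varrho$; see Zulehner
\cite{Z} and Gaspoz, Kreuzer, Veeser and Wollner
\cite[Remarks~2.5 and~3.3]{GKVW}. The choice $\varrho=h^4$ balances the
regularization and discretization errors for the Poisson equation \cite{LLSY1}
and for a space-time discretization of the wave equation \cite{LLSY2}. Robust
estimates for the heat equation with energy regularization are given in
\cite{LSY}. For the schemes of \cite{LSTY,LS}, we know of no earlier bound that
is uniform in $\varrho$, and of no lower bound.

In this paper, we show that the behaviour of these two schemes is governed by
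\begin{equation}
\label{eq:Lambda}
\Lambda=
\begin{cases}
1, & h^{4k/(2k+1)}\le\varrho\le1,\\[2pt]
\bigl(h^{4k}/\varrho^{2k+1}\bigr)^{1/(4k+6)}, & h^3\le\varrho\le h^{4k/(2k+1)},\\[2pt]
h/\sqrt{\varrho}, & 0<\varrho\le h^3 .
\end{cases}
\end{equation}
On every shape-regular mesh, the discrete solution satisfies
$\|y_h\|+\sqrt\varrho\,\|u_h\|\le C\Lambda\|y_d\|$ and a C\'ea-like estimate in
$\varrho$-weighted norms with constant $C\Lambda$ (Theorem~\ref{th:upper}). On
the unit cube, we construct quasi-uniform meshes and targets with
$\sqrt\varrho\,\|u_h\|\ge c\Lambda\|y_d\|$ throughout the second range of
\eqref{eq:Lambda} (Theorem~\ref{th:layer}). For $k=1$, the same holds in the third
range down to $\varrho=h^4$, where even a fixed continuous target can make the
cost diverge (Theorem~\ref{th:fixed}). For $k\ge2$ and $\varrho<h^3$, we prove
only the upper bound.

The loss of stability has a simple source. The discrete state equation is tested
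with functions that vanish at $t=0$, whereas the discrete control need not vanish
there. The control can therefore contain an initial layer which the state
equation hardly sees. On a uniform mesh, this layer has width $h$. If a mesh has
few horizontal facets, then finite element functions with small spatial gradient
cannot bend quickly in time, and the layer can be much wider. This produces the
exponent $4k/(2k+1)$.

\section{The Space-Time Finite Element Scheme}
\label{sec:scheme}
Let $p=-\varrho u$ be the adjoint state. As in \cite{GKVW}, we rescale it and put
\[
\kappa=\varrho^{-1/2}\ge1,\qquad z=\kappa p=-\sqrt\varrho\,u .
\]
The optimality system then reads
\begin{equation}
\label{eq:os}
\partial_ty-\Delta_xy+\kappa z=0,\qquad
-\partial_tz-\Delta_xz-\kappa y=-\kappa y_d ,
\end{equation}
with $y=0$ on $\Sigma\cup\Sigma_0$ and $z=0$ on $\Sigma\cup\Sigma_T$. By maximal
regularity, each term in \eqref{eq:os} lies in $L_2(Q)$.

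Let $0<h\le1$, and let $\mathcal T_h$ be a conforming simplicial mesh of $Q$. We
assume that the diameter $h_K$ and the inradius $r_K$ of every element satisfy
$h_K\le\sigma\min\{h,r_K\}$. Local refinement is allowed. Let $V_h$ consist of the
continuous piecewise polynomials of total degree at most $k\ge1$ that vanish on
$\Sigma$. Writing $v(t)=v(\cdot,t)$, we set
\[
Y_{0h}=\{v\in V_h: v(0)=0\},\qquad P_{Th}=\{v\in V_h:v(T)=0\}.
\]
The stabilization parameter is any number $\lambda$ with
$0\le\lambda\le\theta\min_Kh_K^2$, where $\theta$ is fixed such that
$\theta h_K^2\|\Delta_xv\|_K^2\le\|\nabla_xv\|_K^2$ for all $v\in\mathbb P_k$ and
all $K$. The constants hidden in $\lesssim$, $\gtrsim$ and $\simeq$ depend only on
$\Omega$, $T$, $k$, $\sigma$ and $\theta$. The symbol $\nabla$ denotes the
space-time gradient, and $\Delta_h$ is $\Delta_x$ taken elementwise. Define
\begin{align*}
c^\pm(y,v)&=(\nabla_xy,\nabla_xv)+\lambda(\partial_ty\mp\Delta_hy,\partial_tv),\\
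b_h(y,z;v,w)&=(\partial_ty,v)+c^+(y,v)+\kappa(z,v+\lambda\partial_tv)\\
&\quad-(\partial_tz,w)+c^-(z,w)-\kappa(y,w-\lambda\partial_tw).
\end{align*}
The scheme determines $(y_h,z_h)\in Y_{0h}\times P_{Th}$ from
\begin{equation}
\label{eq:fem}
b_h(y_h,z_h;v,w)=-\kappa(y_d,w-\lambda\partial_tw)
\quad\forall(v,w)\in Y_{0h}\times P_{Th},
\end{equation}
and the discrete control is $u_h=-\kappa z_h$. This is the method of \cite{LS},
whose bilinear form is $a_h(y,p;v,q)=\varrho\,b_h(y,\kappa p;v,\kappa q)$. For
$\lambda=0$ and $k=1$, it is the method of \cite{LSTY}. The solution of
\eqref{eq:os} satisfies \eqref{eq:fem} as well.

We use the norms
\begin{align*}
\|v\|_h^2&=\|v(0)\|_\Omega^2+\|v(T)\|_\Omega^2+\|\nabla_xv\|^2+\lambda\|\partial_tv\|^2,\\
\|v\|_\varrho^2&=\kappa\|v\|^2+\|v\|_h^2,\\
\|v\|_*^2&=\|v\|_\varrho^2+\kappa^{-1}\bigl(\|\partial_tv\|^2+h^2\|\Delta_hv\|^2\bigr),
\end{align*}
and we add the squares for pairs of functions. The first norm is that of
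\cite{LS} after rescaling. The second one adds
$\kappa(\|y\|^2+\varrho\|u\|^2)$, a multiple of the quadratic part of $J$.
Inverse inequalities and the Friedrichs inequality give, for $v,w\in V_h$,
\begin{equation}
\label{eq:inv}
\begin{gathered}
\lambda^{1/2}\|\partial_tv\|\lesssim\|v\|\lesssim\|\nabla_xv\|,\qquad
\lambda\|\partial_tv\|\lesssim h\|v\|,\\
|c^\pm(v,w)|\lesssim\|\nabla_xv\|\,\|\nabla_xw\| .
\end{gathered}
\end{equation}
For $(v,w)\in Y_{0h}\times P_{Th}$, the terms of $b_h(v,w;v,w)$ that contain
$\kappa$ add up to $\kappa\lambda\int_Q\partial_t(vw)=0$. Young's inequality then
yields the coercivity shown in \cite{LS},
\begin{equation}
\label{eq:coer}
b_h(v,w;v,w)\ge\tfrac12\|(v,w)\|_h^2 .
\end{equation}
For the same $(v,w)$ and all $(f,g)$ of finite $*$-norm, \eqref{eq:inv} and the
Cauchy--Schwarz inequality give
\begin{equation}
\label{eq:bdd}
|b_h(f,g;v,w)|\lesssim\|(f,g)\|_*\,\|(v,w)\|_\varrho .
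\end{equation}

\section{Stability and Error Estimates}
\label{sec:upper}
In the elliptic case, robustness follows by testing with $(z,-y)$; cf.\
\cite{GKVW}. This pair is not admissible in \eqref{eq:fem}. We therefore have to
remove the initial value of $z$ without increasing its spatial gradient too much,
and we need two tools for this.

Let $W$ be the space of all $v\in H^1(Q)$ that vanish on $\Sigma$ and satisfy
$\partial_t^{k+1}(v|_K)\in L_2(K)$ for all $K$. For $v\in W$, put
\[
[v]=\|\nabla_xv\|+h^k\Bigl(\sum_K\|\partial_t^{k+1}v\|_K^2\Bigr)^{1/2}.
\]
Let $\pi$ be the elementwise $L_2$-projection onto $\mathbb P_k$. We define
$\Pi_0v\in Y_{0h}$ by averaging the values of $\pi v$ at each Lagrange node
outside $\overline\Sigma\cup\overline\Sigma_0$, and $\Pi_Tv\in P_{Th}$ in the same
way. The first tool is an approximation estimate that involves no mixed
derivatives.

\begin{lemma}
\label{lem:pi}
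We have $\|\Pi_0v\|\lesssim\|v\|$ for $v\in L_2(Q)$, and
$\|v-\Pi_0v\|\lesssim h^{1/2}\|v(0)\|_\Omega$ for $v\in V_h$. If $v\in W$ and
$v(0)=0$, then
\[
\sum_Kh_K^{-2}\|v-\Pi_0v\|_K^2+\|\nabla(v-\Pi_0v)\|^2\lesssim[v]^2 .
\]
The same holds for $\Pi_T$, with $v(T)$ in place of $v(0)$.
\end{lemma}

\begin{proof}
The first two bounds follow by scaling, because on $V_h$ the operator $\Pi_0$
only deletes the nodal values on $\Sigma_0$.

For the third bound, we imitate the proof of Korn's inequality by means of
Ne\v{c}as' inequality \cite{N,AG}. The latter states that
$\|f\|_{H^m}\le C(\|f\|_{H^{m-1}}+\|\nabla f\|_{H^{m-1}})$ on a bounded Lipschitz
domain, for every integer $m$ and every $f\in H^m$, where $H^{-j}=(H_0^j)'$. We
apply it on the reference simplex with $m=1,0,\dots,1-k$. Since
$\|D^\alpha f\|_{H^{-k}}\le\|f\|_{L_2}$ for $|\alpha|\le k$, we obtain
\[
\|f\|_{H^1}\lesssim\|f\|_{L_2}+\sum_{|\alpha|=k+1}\|D^\alpha f\|_{H^{-k}} .
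\]
The sum vanishes exactly on $\mathbb P_k$, and $H^1$ is compactly embedded in
$L_2$. Hence the sum alone bounds $\inf_{P\in\mathbb P_k}\|f-P\|_{H^1}$. By an
affine change of variables, this holds uniformly on all shape-regular simplices
of diameter one. On such a simplex, each $D^\alpha$ other than $\partial_t^{k+1}$
contains a spatial derivative, so that
$\|D^\alpha f\|_{H^{-k}}\le\|\nabla_xf\|_{L_2}$. After scaling, we find
$P\in\mathbb P_k$ with
\[
h_K^{-1}\|v-P\|_K+\|\nabla(v-P)\|_K
\lesssim\|\nabla_xv\|_K+h_K^k\|\partial_t^{k+1}v\|_K .
\]
By $\|\pi v-P\|_K\le\|v-P\|_K$ and an inverse inequality, we may replace $P$ by
$\pi v$.

Let $j_G$ be the jump of $\pi v$ across an interior facet $G$, or its trace on a
facet $G\subset\overline\Sigma\cup\overline\Sigma_0$. Since $v$ has no jumps and
vanishes on these boundary facets, the trace inequality gives
$\sum_Gh_G^{-1}\|j_G\|_G^2\lesssim[v]^2$. The standard estimate for nodal
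averaging (see \cite{KP}; its proof applies in any dimension) is
$\sum_Kh_K^{-2}\|\pi v-\Pi_0v\|_K^2\lesssim\sum_Gh_G^{-1}\|j_G\|_G^2$. One more
inverse inequality completes the proof.
\end{proof}

Multiplication by a weight in time destroys the property $\partial_t^{k+1}v=0$.
The second tool corrects the weight $\tau/(t+\tau)$ by an integral term so that
this property is kept, however the facets are placed. For $\tau>0$ and
$v\in V_h$, put $r=t+\tau$, $\mu=\tau/(T+\tau)$ and
\[
Hv(t)=\frac{\tau}{r}\,v(t)-(k+1)\,\tau r^k\int_t^T\frac{v(t')}{(t'+\tau)^{k+2}}\,dt',
\qquad Mv=v(0)-Hv(0).
\]
We also need the inner product
$\langle f,g\rangle_\tau=(f(0),g(0))_\Omega+(2k+1)\tau^{-1}(f,g)$.

\begin{lemma}
\label{lem:H}
For $v,w\in V_h$, we have $Hv\in W$, $Hv(T)=\mu v(T)$, $Mv\in H_0^1(\Omega)$, and,
uniformly in $\tau$,
\[
\|Hv\|\lesssim\|v\|,\qquad[Hv]\lesssim\|\nabla_xv\|,\qquad
\|\nabla_xMv\|_\Omega\lesssim\tau^{-1/2}\|\nabla_xv\| .
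\]
Moreover,
\begin{equation}
\label{eq:H}
(\partial_tv,Hw)+(\partial_tw,Hv)=\mu\,(v(T),w(T))_\Omega-\langle Hv,Hw\rangle_\tau .
\end{equation}
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, the integral term of $Hv(x,t)$ is bounded by
$C\tau r^{-3/2}\|v(x,\cdot)\|_{(0,T)}$. This gives $\|Hv\|\lesssim\|v\|$ and
$\|Mv\|_\Omega\lesssim\tau^{-1/2}\|v\|$. Both operators commute with $\nabla_x$
and preserve zero lateral boundary values. Differentiating the definition, we get
\begin{equation}
\label{eq:ode}
r\,\partial_tHv-k\,Hv=\tau\,\partial_tv .
\end{equation}
After $k$ further differentiations inside an element, this becomes
$r\,\partial_t^{k+1}Hv=\tau\,\partial_t^{k+1}v=0$. Hence $Hv\in W$ and
$[Hv]=\|\nabla_xHv\|$. By \eqref{eq:ode}, the left-hand side of \eqref{eq:H}
equals $\tau^{-1}\int_Q\bigl(r\,\partial_t(Hv\,Hw)-2k\,Hv\,Hw\bigr)$, and
integration by parts gives \eqref{eq:H}.
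\end{proof}

The number in \eqref{eq:Lambda} can be written as
\begin{equation}
\label{eq:delta}
\Lambda=\kappa\delta,\qquad
\delta=\max\bigl\{\sqrt\varrho,\ (h^{2k}\varrho)^{1/(2k+3)},\ h\bigr\}.
\end{equation}
We shall remove the initial value of $z$ within a layer of width $\delta$.

\begin{theorem}
\label{th:upper}
Under the assumptions of Section~\ref{sec:scheme}, every
$(y,z)\in Y_{0h}\times P_{Th}$ satisfies
\begin{equation}
\label{eq:infsup}
\|(y,z)\|_\varrho\lesssim\Lambda\sup_{0\ne(v,w)\in Y_{0h}\times P_{Th}}
\frac{b_h(y,z;v,w)}{\|(v,w)\|_\varrho}.
\end{equation}
Consequently, the solutions of \eqref{eq:os} and \eqref{eq:fem} satisfy
\begin{align}
\label{eq:stab}
\|y_h\|+\sqrt\varrho\,\|u_h\|&\lesssim\Lambda\,\|y_d\|,\\
\label{eq:cea}
\|(y-y_h,z-z_h)\|_\varrho&\lesssim\Lambda
\inf_{(v,w)\in Y_{0h}\times P_{Th}}\|(y-v,z-w)\|_* .
\end{align}
These estimates also hold with $\Lambda=\kappa\delta$ for any
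$\delta\in[\max\{h,\sqrt\varrho\},T]$ such that the planes $t=\delta$ and
$t=T-\delta$ cut no element.
\end{theorem}

\begin{proof}
Estimate \eqref{eq:stab} follows from \eqref{eq:infsup} and \eqref{eq:inv}.
Estimate \eqref{eq:cea} follows from \eqref{eq:infsup}, \eqref{eq:bdd} and
Galerkin orthogonality. To prove \eqref{eq:infsup}, let $\|(y,z)\|_\varrho=1$, and
denote the supremum by $F$. Let $0<\eta\le\min\{1,T\}$. No hidden constant below
depends on $\eta$.

By \eqref{eq:inv} and \eqref{eq:coer}, we have
$1\lesssim\kappa\|(y,z)\|_h^2\le2\kappa F$. Thus $F\gtrsim\eta/\Lambda$ if
$\delta\ge\eta$. It therefore suffices to show that, for a small fixed $\eta$, the
assumptions
\[
\delta<\eta\quad\text{and}\quad F\le\eps^2,\qquad
\text{where }\ \eps=\eta\Lambda^{-1/2},
\]
lead to a contradiction. They imply
\[
\|(y,z)\|_h^2\le2\eps^2,\qquad\|y\|,\|z\|\le\kappa^{-1/2},\qquad
\eps,h\le\eta,\qquad\kappa h\le\Lambda .
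\]

\emph{Step 1: Two residuals.} Define
\[
R_1(v)=(\partial_ty,v)+\kappa(z,\Pi_0v),\qquad
R_2(w)=(\partial_tz,w)+\kappa(y,\Pi_Tw).
\]
Since $(\partial_ty,z)+(\partial_tz,y)=0$, Lemma~\ref{lem:pi} gives
\begin{equation}
\label{eq:big}
R_1(z)+R_2(y)\ge\kappa\bigl(\|y\|^2+\|z\|^2\bigr)-C(\kappa h)^{1/2}\eps\ge1-C\eta .
\end{equation}
We shall show that the left-hand side is $O(\eta)$.

Let $v\in W$ with $v(0)=0$, and put $v_h=\Pi_0v$. Then
\[
R_1(v)=b_h(y,z;v_h,0)+(\partial_ty,v-v_h)-c^+(y,v_h)-\kappa\lambda(z,\partial_tv_h).
\]
The first term is bounded by $\eps^2\|v_h\|_\varrho$. Lemma~\ref{lem:pi},
\eqref{eq:inv} and the trace theorem in $H^1(Q)$, applied to $v-v_h$, show that
$\|v_h\|_\varrho\lesssim\kappa^{1/2}\|v\|+[v]+\|v(T)\|_\Omega$. Because of
$h_K\|\partial_ty\|_K\lesssim\|y\|_K$, the second term is bounded by
$C\|y\|[v]\lesssim\eps[v]$. By \eqref{eq:inv}, the last two terms are bounded by
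$C\eps[v]$ and $Ch\kappa^{1/2}\|v\|$. The same argument applies to $R_2$. Hence,
for $v,w\in W$,
\begin{equation}
\label{eq:res}
\begin{aligned}
|R_1(v)|&\lesssim\eps[v]+\eta\kappa^{1/2}\|v\|+\eps^2\|v(T)\|_\Omega
&&\text{if }v(0)=0,\\
|R_2(w)|&\lesssim\eps[w]+\eta\kappa^{1/2}\|w\|+\eps^2\|w(0)\|_\Omega
&&\text{if }w(T)=0.
\end{aligned}
\end{equation}

\emph{Step 2: The adjoint state near $t=0$.} We choose $\tau=\eps^2/\kappa$ and
put $Y=\langle Hy,Hy\rangle_\tau^{1/2}$ and $Z=\langle Hz,Hz\rangle_\tau^{1/2}$.
Then
\[
\kappa^{1/2}\|Hy\|\le\eps Y,\qquad\kappa^{1/2}\|Hz\|\le\eps Z,\qquad
[Hy]+[Hz]\lesssim\eps .
\]
As $Hz(T)=0$, we obtain from \eqref{eq:H} and \eqref{eq:res} that
\[
Z^2=-2(\partial_tz,Hz)=-2R_2(Hz)+2\kappa(y,\Pi_THz)\lesssim\eps^2+\eps Z .
\]
Therefore $Z\lesssim\eps$, and $\|Mz\|_\Omega\le\|z(0)\|_\Omega+Z\lesssim\eps$.

\emph{Step 3: A lifting.} For $f\in\{y,z\}$, let $Lf=\chi(t)\,Mf(x)$. If $\delta$
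is given by \eqref{eq:delta}, we take $\chi=(1-t/\delta)_+^{k+1}$, so that
$h^k\|\chi^{(k+1)}\|_{(0,T)}\lesssim h^k\delta^{-k-1/2}\le\Lambda$. If the plane
$t=\delta$ cuts no element, we take $\chi=(1-t/\delta)_+$, so that
$\chi^{(k+1)}=0$ in every element. In both cases, $Lf\in W$ and $Lf(T)=0$. Using
Lemma~\ref{lem:H} and $(\delta/\tau)^{1/2}\eps=\Lambda^{1/2}$, we get
\begin{equation}
\label{eq:lift}
\begin{gathered}
\kappa^{1/2}\|Lf\|\lesssim\Lambda^{1/2}\|Mf\|_\Omega,\qquad
[Lf]\lesssim\Lambda^{1/2}+\Lambda\|Mf\|_\Omega,\\
|(\partial_ty,Lf)|=|(y,\partial_tLf)|\lesssim(\kappa\delta)^{-1/2}\|Mf\|_\Omega
\le\|Mf\|_\Omega .
\end{gathered}
\end{equation}

\emph{Step 4: The state near $t=0$.} Since $y(0)=0$, we have
$\|My\|_\Omega\le Y$, and $v=Hy+Ly$ vanishes at $t=0$. It satisfies
$[v]\lesssim\Lambda^{1/2}+\Lambda Y$, $\kappa^{1/2}\|v\|\lesssim\Lambda^{1/2}Y$
and $\|v(T)\|_\Omega\lesssim\eps$. By \eqref{eq:H}, \eqref{eq:res} and
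\eqref{eq:lift},
\[
Y^2=\mu\|y(T)\|_\Omega^2-2R_1(v)+2\kappa(z,\Pi_0v)+2(\partial_ty,Ly)
\lesssim1+\Lambda^{1/2}Y .
\]
Therefore $Y\lesssim\Lambda^{1/2}$, that is, $\eps Y\lesssim\eta$.

\emph{Step 5: The contradiction.} Now let $v=z-Hz-Lz$ and $w=Hy-\mu y$. Then
\begin{equation}
\label{eq:split}
R_1(z)+\mu R_2(y)=R_1(v)-R_2(w)+R_1(Lz)+\bigl(R_1(Hz)+R_2(Hy)\bigr).
\end{equation}
We have $v(0)=v(T)=w(T)=0$ and
\[
[v]\lesssim\Lambda^{1/2},\qquad[w]\lesssim\eps,\qquad
\kappa^{1/2}(\|v\|+\|w\|)\lesssim1,\qquad\|w(0)\|_\Omega\le Y .
\]
So \eqref{eq:res} gives $|R_1(v)|+|R_2(w)|\lesssim\eta$, and \eqref{eq:lift} gives
$|R_1(Lz)|\lesssim\Lambda^{1/2}\eps=\eta$. Finally, by \eqref{eq:H},
\[
R_1(Hz)+R_2(Hy)=-\langle Hy,Hz\rangle_\tau+\kappa(z,\Pi_0Hz)+\kappa(y,\Pi_THy),
\]
which is bounded by $C(YZ+\eps Z+\eps Y)\lesssim\eta$. Thus \eqref{eq:split} is
$O(\eta)$.

Reflect the mesh in time, and apply the substitution
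$(f,g)\mapsto(g(T-\cdot),-f(T-\cdot))$ to both the trial and the test pair. This
preserves $b_h$ and the norms, and it exchanges $R_1(z)$ with $R_2(y)$. Hence
$R_2(y)+\mu R_1(z)=O(\eta)$ as well. Adding the two relations, we obtain
$R_1(z)+R_2(y)=O(\eta)$, which contradicts \eqref{eq:big} if $\eta$ is small.
\end{proof}

\section{Examples and Lower Bounds}
\label{sec:lower}
From now on, $Q=(0,1)^{d+1}$, and $h\le s\le1$ are integer powers of $1/2$. We
start from the Kuhn triangulation of the uniform grid with spacing $h$, in which
each cube is split into $(d+1)!$ simplices around its diagonal in the direction
$(1,\dots,1)$. Every vertex $(x,t)$ with $t\notin s\mathbb Z$ is then moved to
\[
\bigl(x,\ t+(-1)^{x_1/h}\,h/4\bigr).
\]
We call the resulting mesh $\mathcal T_{h,s}$. In particular, $\mathcal T_{h,h}$
is the uniform Kuhn mesh.

The motion extends to a piecewise affine map $(x,t)\mapsto(x,t+\omega(x,t))$.
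A Kuhn simplex has an edge in each coordinate direction, so
$|\partial_t\omega|\le1/4$ and $|\nabla_x\omega|\le1/2$. The map is therefore a
bi-Lipschitz homeomorphism of each slab $Q_j=\Omega\times(js,(j+1)s)$ onto itself.
It follows that $\mathcal T_{h,s}$ is conforming, shape-regular and quasi-uniform,
with constants that depend only on $d$. Up to translation and scaling by $h$, only
finitely many pairs of neighbouring elements occur.

No facet in the interior of a slab is horizontal. Indeed, if its vertices come
from two time levels of the grid, then these remain at least $h/2$ apart. If they
come from one level, then both parities of $x_1/h$ occur among them. As a result,
finite element functions with small spatial gradient are nearly polynomial in time
on each slab. To make this precise, let $\mathbb S$ be the space of continuous
piecewise polynomials of degree $k$ on $[0,1]$ with break points in $s\mathbb Z$.
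Let $I$ be the Lagrange interpolation in time onto $\mathbb S$, with equidistant
nodes that include the break points.

\begin{lemma}
\label{lem:rigid}
On $\mathcal T_{h,s}$, all $v\in V_h$ and all slabs satisfy
\[
\|v-Iv\|_{L_1(Q_j)}\lesssim s^{k+1}h^{-k}\,\|\nabla_xv\|_{L_1(Q_j)} .
\]
\end{lemma}

\begin{proof}
Let two elements $K,K'$ of the slab share a facet $G$. The difference $D_G$ of the
polynomials $v|_K$ and $v|_{K'}$ vanishes on $G$. Since $G$ is not horizontal, a
polynomial in $t$ alone that vanishes on $G$ is zero. Thus
$\|\nabla_x\cdot\|_{L_1(K)}$ is a norm on the polynomials in $\mathbb P_k$ that
vanish on $G$. Equivalence of norms and scaling give
\[
\|D_G\|_{L_\infty(K)}\lesssim h^{-d}\|\nabla_xD_G\|_{L_1(K)}
\lesssim h^{-d}\|\nabla_xv\|_{L_1(K\cup K')} .
\]
At distance $O(s)$ from $K$, the same bound holds for $|D_G|$ with an additional
factor $C(s/h)^k$.

For almost every $x$, the vertical segment over $x$ in $Q_j$ passes from element
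to element through the interiors of facets. On this segment, $v$ differs from the
polynomial of the lowest element by at most $\sum_G|D_G|$, where the sum runs over
the facets that are crossed. Since $I$ reproduces polynomials and is bounded in
the maximum norm,
\[
|v-Iv|(x,t)\lesssim(s/h)^k\,h^{-d}\sum_G\|\nabla_xv\|_{L_1(K\cup K')} .
\]
Each facet is crossed for a set of $x$ of measure at most $h^d$. Integration over
$Q_j$ proves the claim.
\end{proof}

Next, we construct the profile of the layer. Let $\mathbb S_0$ consist of the
functions in $\mathbb S$ that vanish at $0$ and $1$. The decay argument below is
familiar from the study of $L_2$-projections; cf.\ \cite{DDW}.

\begin{lemma}
\label{lem:psi}
There is $\psi\in\mathbb S$ with $\psi(0)=1$ and $\psi(1)=0$ such that
$g=\psi-\lambda\psi'$ is orthogonal to $\mathbb S_0$ in $L_2(0,1)$. With some
$c>0$ independent of $h$, $s$ and $\lambda$,
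\[
|\psi(t)|+s|\psi'(t)|+|g(t)|\lesssim e^{-ct/s},\qquad
\int_0^1g\psi\ge\int_0^1\psi^2\simeq s .
\]
If $s$ is small enough, then also $\int_0^1g\gtrsim s$.
\end{lemma}

\begin{proof}
For $f\in\mathbb S_0$, we have $\int(f-\lambda f')f=\int f^2$. Hence $\psi$ exists
and is unique. Since $\lambda\lesssim s$, the $L_2$-norm of $g$ on each
subinterval is bounded by a multiple of that of $\psi$. Let $\psi_0=(1-t/s)_+$.
Then $\psi-\psi_0\in\mathbb S_0$, and so
\[
\int\psi^2+\frac\lambda2=\int g\psi=\int g\psi_0
\lesssim s^{1/2}\Bigl(\int\psi^2\Bigr)^{1/2}.
\]
Thus $\int\psi^2\lesssim s$, and the reverse bound follows from $\psi(0)=1$.

Put $A_j=\int_{js}^1\psi^2$. Let $f\in\mathbb S_0$ be zero for $t\le js$, equal to
$\psi$ for $t\ge(j+1)s$, and affine in between. Then
\[
0=\int gf\ge A_{j+1}-C(A_j-A_{j+1}).
\]
So $A_j$ decays geometrically, and inverse inequalities give the pointwise
bounds. Finally, $1-\psi_0(t)-\psi_0(1-t)$ lies in $\mathbb S_0$, whence
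$\int g=\int g\psi_0+O(se^{-c/s})$.
\end{proof}

Fix $0\ne\phi\in C_0^\infty(\Omega)$. In the rest of this section, constants may
depend on $\phi$. The function $\phi(x)\psi(t)$ lies in $W$ and satisfies
$[\phi\psi]\lesssim s^{1/2}$. By Lemma~\ref{lem:pi}, the function
$\zeta=\Pi_T(\phi\psi)\in P_{Th}$ satisfies
\begin{equation}
\label{eq:zeta0}
h^{-1}\|\zeta-\phi\psi\|+\|\nabla(\zeta-\phi\psi)\|\lesssim s^{1/2},
\end{equation}
and consequently
\begin{equation}
\label{eq:zeta}
\begin{gathered}
\|\zeta\|+\|\nabla_x\zeta\|+s\|\partial_t\zeta\|\lesssim s^{1/2},\qquad
\|\zeta(0)\|_\Omega\lesssim1,\\
\|\zeta-\lambda\partial_t\zeta-\phi g\|\lesssim hs^{1/2}.
\end{gathered}
\end{equation}
Both examples rest on \eqref{eq:fem} with the test pair $(0,\zeta)$, that is, on
\begin{equation}
\label{eq:key}
\kappa(y_d,\zeta-\lambda\partial_t\zeta)
=\kappa(y_h,\zeta-\lambda\partial_t\zeta)+(\partial_tz_h,\zeta)-c^-(z_h,\zeta).
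\end{equation}

\subsection{Layer Target}
In the first example, the target is the layer itself.

\begin{theorem}
\label{th:layer}
Let $d,k\ge1$. There is $h_0>0$ such that the following holds for $h\le h_0$,
$h^3\le\varrho\le1$, $h\le s\le(h^{2k}\varrho)^{1/(2k+3)}$ and every admissible
$\lambda$. On the mesh $\mathcal T_{h,s}$, the discrete control for the target
$y_d=\phi\psi$ satisfies
\[
\sqrt\varrho\,\|u_h\|\gtrsim\frac{s}{\sqrt\varrho}\,\|y_d\| .
\]
In particular, if $h^3\le\varrho\le h^{4k/(2k+1)}$ and $s$ is the largest
admissible power of $1/2$, then $\sqrt\varrho\,\|u_h\|\gtrsim\Lambda\|y_d\|$.
\end{theorem}

\begin{proof}
The assumptions on $s$ give
\begin{equation}
\label{eq:s}
hs^{1/2}\le s^{3/2}\le s^{k+3/2}h^{-k}\le\kappa^{-1}.
\end{equation}
Put $E=\|(y_h,z_h)\|_h$ and $X=\|z_h\|/\|y_d\|$. Since $\|y_d\|\simeq s^{1/2}$, we
infer from \eqref{eq:fem}, \eqref{eq:inv} and \eqref{eq:coer} that
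\[
E^2\lesssim\kappa\|y_d\|\,\|z_h\|\simeq\kappa sX .
\]
By Lemma~\ref{lem:psi} and \eqref{eq:zeta}, the left-hand side of \eqref{eq:key}
is at least $\kappa s(c-Ch)\gtrsim\kappa s$. Integration by parts in time and
\eqref{eq:zeta} yield
\[
|(\partial_tz_h,\zeta)|+|c^-(z_h,\zeta)|\lesssim E+s^{-1/2}\|z_h\|\lesssim E+X .
\]
We split the remaining term of \eqref{eq:key} as
\[
(y_h,\zeta-\lambda\partial_t\zeta)
=(y_h,\zeta-\lambda\partial_t\zeta-\phi g)+(y_h-Iy_h,\phi g)+(Iy_h,\phi g).
\]
The first part is bounded by $Chs^{1/2}E$. By Lemmas~\ref{lem:rigid}
and~\ref{lem:psi}, the second part is bounded by
\[
C\sum_je^{-cj}s^{k+1}h^{-k}\|\nabla_xy_h\|_{L_1(Q_j)}\lesssim s^{k+3/2}h^{-k}E .
\]
For every $x$, the function $t\mapsto Iy_h(x,t)-y_h(x,1)\psi_0(1-t)$ lies in
$\mathbb S_0$. Hence the third part is bounded by
$Cse^{-c/s}\|y_h(1)\|_\Omega\lesssim s^{3/2}E$. By \eqref{eq:s}, all three parts
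are $O(E/\kappa)$. Altogether,
\[
\kappa s\lesssim E+X\lesssim(\kappa sX)^{1/2}+X,
\]
which implies $X\gtrsim\kappa s$. For the last assertion, note that $s>\delta/2$
with $\delta$ from \eqref{eq:delta}.
\end{proof}

\subsection{Fixed Continuous Target}
For linear elements on the uniform mesh, a small correction makes the layer
exactly orthogonal to all interior basis functions. We can then go below
$\varrho=h^3$ and use a target that does not depend on $h$.

\begin{theorem}
\label{th:fixed}
Let $k=1$ and $h^4\le\varrho\le1$, let $\lambda$ be admissible, and use the
uniform mesh $\mathcal T_{h,h}$.
\begin{enumerate}
\item[(a)] For $y_d=\phi\psi$ and sufficiently small $h$, we have
$\sqrt\varrho\,\|u_h\|\gtrsim(h/\sqrt\varrho)\,\|y_d\|$.
\item[(b)] For every $y_d\in C(\overline Q)$ with $y_d(0)\not\equiv0$, there are
$c_0,h_0>0$, independent of $\varrho$ and $\lambda$, such that
\[
J(y_h,u_h)\ge\frac\varrho2\|u_h\|^2\ge c_0\,\frac{h^3}{\varrho}
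\qquad\text{for }h\le h_0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\varphi_{a,j}$ be the hat function of the interior vertex $(a,jh)$, and let
$\varphi_j\in\mathbb S_0$ be the hat function in time at $jh$. On the periodic
extension of the mesh to $\mathbb R^d\times(0,1)$, the spatial translates of
$\varphi_{a,j}$ add up to $\varphi_j(t)$. Hence
$\int_\Omega\varphi_{a,j}\,dx=h^d\varphi_j$, and so $(\varphi_{a,j},g)=0$. It
follows that
\[
|(\varphi_{a,j},\phi g)|=|(\varphi_{a,j},(\phi-\phi(a))g)|\lesssim h^{d+2}e^{-cj}.
\]
A function $v=\sum v_{a,j}\varphi_{a,j}$ in $V_{00}=Y_{0h}\cap P_{Th}$ satisfies
$\|v\|^2\simeq h^{d+1}\sum v_{a,j}^2$. The Cauchy--Schwarz inequality gives
$|(v,\phi g)|\lesssim h^{3/2}\|v\|$. By \eqref{eq:zeta}, the same bound holds for
$|(v,\zeta-\lambda\partial_t\zeta)|$.

As $(v,v-\lambda\partial_tv)=\|v\|^2$ on $V_{00}$, there is a unique
$\xi\in V_{00}$ such that $\tilde\zeta=\zeta+\xi$ satisfies
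\begin{equation}
\label{eq:orth}
(v,\tilde\zeta-\lambda\partial_t\tilde\zeta)=0\qquad\forall v\in V_{00},
\end{equation}
and we have $\|\xi\|\lesssim h^{3/2}$. By an inverse inequality, $\tilde\zeta$
satisfies \eqref{eq:zeta0} and \eqref{eq:zeta} with $s=h$, too.

Put $A_j=\|\tilde\zeta\|^2_{\Omega\times(jh,1)}$. In \eqref{eq:orth}, let $v$ be
obtained from $\tilde\zeta$ by deleting its nodal values at $t\le jh$. As in
Lemma~\ref{lem:psi}, this gives $A_{j+1}\le C(A_j-A_{j+1})$, so $A_j$ decays
geometrically. Now $\Pi_Ty_h\in V_{00}$, and $y_h-\Pi_Ty_h$ is supported in the
last slab. Using \eqref{eq:stab} and $\Lambda\le\kappa\le h^{-2}$, we get
\[
|(y_h,\tilde\zeta-\lambda\partial_t\tilde\zeta)|\lesssim e^{-c/h}\|y_h\|
\lesssim h^{3/2}\|y_d\| .
\]
We now use \eqref{eq:key} with $\tilde\zeta$ in place of $\zeta$. Its last two
terms are bounded by $Ch^{1/2}\|\nabla z_h\|\lesssim h^{-1/2}\|z_h\|$. Therefore
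\[
\|z_h\|\gtrsim\kappa h^{1/2}\bigl(|(y_d,\phi g)|-Ch^{3/2}\|y_d\|\bigr).
\]
In case (a), we have $(y_d,\phi g)\gtrsim h$ and $\|y_d\|\simeq h^{1/2}$. In case
(b), we choose $\phi$ with $(y_d(0),\phi)_\Omega=1$. Continuity of $y_d$ and
Lemma~\ref{lem:psi} then give $(y_d,\phi g)=\int_0^1g+o(h)\gtrsim h$. In both
cases, $\sqrt\varrho\,\|u_h\|=\|z_h\|\gtrsim\kappa h^{3/2}$ for small $h$.
\end{proof}

For $\varrho=h^4$, the cost in (b) grows at least like $1/h$. The true minimal cost
tends to zero with $\varrho$, because $C_0^\infty(Q)$ is dense in $L_2(Q)$ and
consists of admissible states.

The examples also settle the constant in the error estimate. Let
$\varrho\ge h^4$, so that $\kappa\lambda\lesssim1$. By \eqref{eq:trivial}, both
heat equations in \eqref{eq:os} have sources of norm at most $\kappa\|y_d\|$, and
$\|y\|+\|z\|\lesssim\|y_d\|$. The energy estimate and maximal regularity thus give
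$\|(y,z)\|_*\lesssim\kappa^{1/2}\|y_d\|$, which bounds the infimum in
\eqref{eq:cea}. On the other hand, the left-hand side of \eqref{eq:cea} is at
least $\kappa^{1/2}(\|z_h\|-\|y_d\|)$. Together with
Theorems~\ref{th:upper}--\ref{th:fixed}, this proves the following result. For
the uniform mesh, we apply the last sentence of Theorem~\ref{th:upper} with the
smallest multiple $\delta$ of $h$ that is at least $\sqrt\varrho$.

\begin{corollary}
Let $h$ be sufficiently small. Let $h^3\le\varrho\le1$, or let $k=1$ and
$h^4\le\varrho\le1$. Denote by $C(\mathcal T)$ the smallest factor with which
\eqref{eq:stab} holds on the mesh $\mathcal T$ for all targets, for any admissible
choice of $\lambda$. Then
\[
1+\max_sC(\mathcal T_{h,s})\simeq\Lambda,\qquad
1+C(\mathcal T_{h,h})\simeq1+h/\sqrt\varrho ,
\]
with $\Lambda$ from \eqref{eq:Lambda}. The same is true for the smallest factor in
\eqref{eq:cea}.
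\end{corollary}

\begin{remark}
The instability disappears if the conditions at $t=0$ and $t=T$ are imposed weakly,
as in discontinuous Galerkin time stepping. Consider on $V_h\times V_h$ the
consistent form
\[
\tilde b_h(y,z;v,w)=b_h(y,z;v,w)+(y(0),v(0)+\kappa\lambda w(0))_\Omega
+(z(T),w(T)-\kappa\lambda v(T))_\Omega .
\]
Integration by parts in time shows that $\tilde b_h$ satisfies \eqref{eq:coer}.
For $\varrho\ge h^4$, we have $\kappa\lambda\lesssim1$, and in the same way
$\tilde b_h(y,z;z,-y)\ge\kappa(\|y\|^2+\|z\|^2)-C\|(y,z)\|_h^2$. The test pair
$(z,-y)+2(C+1)(y,z)$ then gives \eqref{eq:infsup} for $\tilde b_h$ on
$V_h\times V_h$ without the factor $\Lambda$, on every mesh of
Section~\ref{sec:scheme}.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}
For the heat equation, the assumption of a fixed regularization parameter in
\cite{LS} can be relaxed to $\varrho\gtrsim h^{4k/(2k+1)}$. In this range, the
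scheme is stable and quasi-optimal in $\varrho$-weighted norms, uniformly over all
shape-regular meshes. On the unit cube, this lower limit is the best possible for
every degree, every dimension and every admissible stabilization parameter. On
uniform Kuhn meshes, the best possible limit is $\varrho\simeq h^2$. The choice
$\varrho=h^4$, which is optimal for elliptic and hyperbolic problems, makes the
computed cost diverge for linear elements on these meshes whenever a continuous
target has nonzero initial values. This does not conflict with the computations in
\cite{LS}, where $\varrho$ is fixed and the target used with $\varrho=10^{-6}$
vanishes near $t=0$ and $t=T$. We have not determined the exact growth for
$k\ge2$ and $\varrho<h^3$, or for $k=1$ and $\varrho<h^4$.

\begin{thebibliography}{99}
\bibitem{AG}
C.~Amrouche and V.~Girault.
Decomposition of vector spaces and application to the Stokes problem in arbitrary
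dimension. \emph{Czechoslovak Math. J.} 44 (1994), 109--140.

\bibitem{DDW}
J.~Douglas, Jr., T.~Dupont, and L.~Wahlbin.
The stability in $L^q$ of the $L^2$-projection into finite element function
spaces. \emph{Numer. Math.} 23 (1975), 193--197.

\bibitem{GKVW}
F.~Gaspoz, C.~Kreuzer, A.~Veeser, and W.~Wollner.
Quasi-best approximation in optimization with PDE constraints.
arXiv:1904.07049, 2019.

\bibitem{KP}
O.~A. Karakashian and F.~Pascal.
A posteriori error estimates for a discontinuous Galerkin approximation of
second-order elliptic problems. \emph{SIAM J. Numer. Anal.} 41 (2003), 2374--2399.

\bibitem{LLSY1}
U.~Langer, R.~L\"oscher, O.~Steinbach, and H.~Yang.
Robust finite element discretization and solvers for distributed elliptic optimal
control problems. arXiv:2207.04664, 2022.

\bibitem{LLSY2}
U.~Langer, R.~L\"oscher, O.~Steinbach, and H.~Yang.
Robust finite element solvers for distributed hyperbolic optimal control problems.
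arXiv:2404.03756, 2024.

\bibitem{LS}
U.~Langer and A.~Schafelner.
Simultaneous space-time finite element methods for parabolic optimal control
problems. arXiv:2103.01688, 2021.

\bibitem{LS2}
U.~Langer and A.~Schafelner.
Adaptive space-time finite element methods for parabolic optimal control problems.
\emph{J. Numer. Math.} 30 (2022), 247--266.

\bibitem{LSTY}
U.~Langer, O.~Steinbach, F.~Tr\"oltzsch, and H.~Yang.
Unstructured space-time finite element methods for optimal control of parabolic
equations. arXiv:2004.02014, 2020.

\bibitem{LSY}
U.~Langer, O.~Steinbach, and H.~Yang.
Robust space-time finite element error estimates for parabolic distributed optimal
control problems with energy regularization. arXiv:2206.06455, 2022.

\bibitem{N}
J.~Ne\v{c}as.
Sur les normes \'equivalentes dans $W_p^{(k)}(\Omega)$ et sur la coercivit\'e des
formes formellement positives. In \emph{\'Equations aux d\'eriv\'ees partielles},
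Presses de l'Universit\'e de Montr\'eal, 1966, pp.~102--128.

\bibitem{Z}
W.~Zulehner.
Nonstandard norms and robust estimates for saddle point problems.
\emph{SIAM J. Matrix Anal. Appl.} 32 (2011), 536--560.
\end{thebibliography}
\end{document}
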